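# The Price of Private Contribution Counts in User-Level Differentially Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rameshwar and Tandon (2025) found the clipping strategy with the least worst-case error for releasing a sample mean under user-level $\varepsilon$-differential privacy (DP), when each user's number of samples is public. We ask by what factor their error must grow if these counts are protected too, and we determine this factor over all mechanisms, including its leading constant. Suppose that $L$ users hold at most $\overline m\le\infty$ samples each, in dimension $d$, and put $Q=\min\{\overline m,\varepsilon L\}$. For $\varepsilon\le1$ and $Q/d\to\infty$, the factor is $(1+o(1))\max\{2,(\ln Q)/d\}$ for the expected error, and $(1+o(1))\max\{2,(\ln\ln Q)/d\}$ for the error at a fixed confidence level. In particular, it is finite even for unbounded counts. The expected-error bound is attained in near-linear time, by discarding the heaviest users and spending almost the whole privacy budget both on selecting a scale and on the release itself.

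## I. Introduction

This article concerns the release of the sample mean under user-level DP, when users contribute different numbers of bounded, vector-valued samples. Rameshwar and Tandon [1] judged such a release by its worst-case error over all sample values, and found the clipping strategy that minimizes this error. Their strategy reads both its threshold and its denominator off the contribution counts, which are taken to be public. They attribute its advantage over the method of Amin et al. [2] to the fact that no threshold has to be estimated privately.

The counts can be as revealing as the samples, since they record how often a person travelled, paid, or visited a clinic. We therefore ask: *if the counts are protected too, what is the least $\rho$ such that a single mechanism has at most $\rho$ times the error of [1], for every collection of counts?* We call $\rho$ the price of private counts.

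Private selection of a clipping threshold is well studied [2]–[6]. Dong and Yi [3] showed that, for scalar sums and constant success probability, a loss of order $\log\log$ of the range is necessary and sufficient. Estimating the numerator and denominator of the sample mean in this way incurs a loss that grows with the largest count. The guarantees of [4], [5] compete with the effect of deleting a few extreme records, up to logarithmic factors. The generic scalar mechanism of [7] searches over subsets of users and has a loss logarithmic in the number of output values. These results do not determine leading constants. Private counts have also been treated in a distributional model [8], and private survey weights with a public denominator in [9]. At the item level, hiding the number of samples costs nothing to leading order [10].

We show that the price is asymptotically $2$ when $d\ll Q\le e^{2d}$, and $(\ln Q)/d$ for larger $Q$. At a fixed confidence level, $\ln Q$ is replaced by $\ln\ln Q$. Two ideas give the upper bounds. First, we select an *effective number of users* instead of a threshold on counts, so the scale of the counts never has to be learned. Second, the selection step has a large privacy loss only at outcomes where the noise step has almost none, so their costs combine as a maximum. We build on the stability of capped, renormalized weights [11], the exponential mechanism [12], and inverse-sensitivity scores [13].

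## II. Notation and Preliminaries

### A. Notation

We write $(x)_+=\max\{x,0\}$, and $\|\cdot\|$ for the $\ell_1$-norm. The distribution $\mathrm{Lap}(b)$ has density proportional to $e^{-|x|/b}$. As in [1], samples lie in $\Delta_U=\{\mathbf x\in\mathbb R^d:\ x_i\ge0,\ \sum_ix_i\le U\}$.

Set $(\mathbf c,r)=(U/2,U/2)$ if $d=1$, and $(\mathbf c,r)=(\mathbf 0,U)$ if $d\ge2$. Every point of $\Delta_U$ is within distance $r$ of $\mathbf c$, and there are points $\mathbf u_0,\mathbf u_1\in\Delta_U$ at distance $2r$. Throughout, $0<\varepsilon\le1$ and $K:=2d/\varepsilon$.

### B. Problem Formulation

In a dataset $\mathcal D$, user $\ell\in\{1,\dots,L\}$ holds $m_\ell$ samples, where $1\le m_\ell\le\overline m$. The parameters $L$ and $\overline m\in\mathbb N\cup\{\infty\}$ are public, and the *profile* $\mathbf m=(m_\ell)$ is private. We assume that
$$Q:=\min\{\overline m,\varepsilon L\}\ge1 .$$
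Let $N=\sum_\ell m_\ell$ and $w_\ell=m_\ell/N$. Let $\mathbf z_\ell$ be the average of user $\ell$'s samples minus $\mathbf c$, so that $\|\mathbf z_\ell\|\le r$. The sample mean is
$$f(\mathcal D)=\mathbf c+\sum_\ell w_\ell\mathbf z_\ell .$$

Rank the users by decreasing count, breaking ties by index, and write $m_{(j)}$ for the count of rank $j$. Let $W_j$ be the sum of the $j$ largest $w_\ell$, with $W_j=1$ for $j\ge L$, and interpolate linearly to real indices. By concavity,
$$W_t\le\frac t{t'}W_{t'}\quad(t\ge t'>0),\qquad W_t\ge\frac tL\quad(t\le L).\tag{1}$$

### C. Differential Privacy

Two datasets are *neighbours* if they differ in the data of one user. Unlike in [1], that user's count may change. We write $\mathrm{dist}(\mathcal D,\mathcal D')$ for the number of users whose data differ.

**Definition II.1.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in Y]\le e^\varepsilon\Pr[M(\mathcal D')\in Y]+\delta$ for all neighbours and all measurable $Y$. It is $\varepsilon$-DP if this holds with $\delta=0$.

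Iterating the definition gives group privacy: if $\mathrm{dist}(\mathcal D,\mathcal D')\le j$ and $\phi\ge0$ is bounded, then
$$\mathbb E\,\phi(M(\mathcal D))\le e^{\varepsilon j}\Big(\mathbb E\,\phi(M(\mathcal D'))+\frac\delta\varepsilon\sup\phi\Big).\tag{2}$$

### D. The Worst-Case Error and the Price

For public counts, [1, Thm. III.1] minimizes the worst-case bias plus the expected norm of the Laplace noise, over clipping strategies. In our notation, the minimum is
$$E^{\mathrm{OPT}}(\mathbf m)=\frac rN\min_{T\ge0}\Big\{\sum_\ell(m_\ell-T)_++KT\Big\}=rW_K .\tag{3}$$
Let $E_M(\mathbf m)$ be the supremum of $\mathbb E\|M(\mathcal D)-f(\mathcal D)\|$ over datasets with profile $\mathbf m$.

**Definition II.2.** The price of private counts is
$$\rho:=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{\mathbf m}\ \frac{E_M(\mathbf m)}{E^{\mathrm{OPT}}(\mathbf m)} .$$

## III. Worst-Case Errors with Private Counts

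### A. On Trimming Strategies

Fix $\gamma\in(0,1/12]$ and integers $1\le h<k<L$ with $k\ge1/\varepsilon$. Call the users of ranks $1,\dots,k$ *trimmed*, and the others *retained*.

Given $s\in[k,L]$, set $v_\ell=0$ for trimmed users and $v_\ell=\min\{1,\lambda m_\ell\}$ for retained users, with $\lambda\ge0$ chosen so that $\sum_\ell v_\ell=s-k$. The weights exist and are unique, because each is continuous and nondecreasing in $\lambda$. Put
$$G_s(\mathcal D):=\sum_\ell v_\ell\mathbf z_\ell .$$
We shall release $\mathbf c+(G_s+\mathbf Z)/s$ for a noise vector $\mathbf Z$. In effect, the noise takes the place of the $k$ trimmed users.

To choose $s$, define the *effective numbers of users*
$$n_j:=\sum_\ell\min\{1,m_\ell/m_{(j)}\}\quad(1\le j\le L),\qquad n_j:=L\quad(j>L).$$
We aim for $s\approx n_k$. Let $s_{\min}=\max\{k,L/\overline m\}$, and let $\mathcal S$ consist of the points $s_{\min}e^{\gamma i}\le L$, for $i=0,1,\dots$. Since $L/s_{\min}\le Q$,
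$$|\mathcal S|\le J:=1+\gamma^{-1}\ln Q .$$
Two integer scores measure whether $s$ is too large or too small:
$$a(s):=\min\{t\ge0:\ s\le n_{k+t}+t\},$$
$$b(s):=\min\Big(\{0\le t\le k-h:\ n_{k-t}\le se^{\gamma+t/h}\}\cup\{k-h\}\Big).$$

The mechanism $M^\star$ has parameters $\gamma$ and $\nu\ge2d$. It sets $\varepsilon'=(1-6\gamma)\varepsilon$ and
$$h=\Big\lceil\frac{\ln(2J/\gamma)}{\gamma^2\varepsilon}\Big\rceil,\qquad g=1+\Big\lceil h\ln\frac1\gamma\Big\rceil,\qquad k=h+g+\Big\lceil\frac\nu{\varepsilon'}\Big\rceil.\tag{4}$$
If $k\ge L$, it outputs $\mathbf c$. Otherwise it takes two steps.

1. Draw $s\in\mathcal S$ with probability proportional to $e^{-\Phi(s)}$, where
$$\Phi(s)=\gamma\varepsilon\,\big(a(s)+b(s)\big)+\varepsilon'\,\big(b(s)-g\big)_+ .$$
2. Output $\mathbf c+(G_s(\mathcal D)+\mathbf Z)/s$, where $\mathbf Z$ has i.i.d. $\mathrm{Lap}(2r/\varepsilon')$ coordinates.

Given the users' averages, this takes one sort and $O(Ld+J\log L)$ further arithmetic operations.

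### B. On the Privacy and Error of Trimming

**Proposition III.1.** *The mechanism $M^\star$ has the following properties.*

1. *It is $\varepsilon$-DP.*
2. *On every dataset, $\|M^\star(\mathcal D)-f(\mathcal D)\|\le2e^{4\gamma}rW_k$ with probability at least $1-\gamma/2-2/(\gamma^2\nu)$.*
3. *If $\nu\ge\ln Q$, then $E_{M^\star}(\mathbf m)\le2e^{4\gamma}rW_k$ for every profile.*

We need three lemmas, none of which uses the particular choices in (4). Primes on $m$, $n$, $v$ and $\lambda$ refer to a second dataset $\mathcal D'$.

**Lemma III.1.** *The sequence $n_j$ is nondecreasing. For $j\le L$, we have $\max\{j,L/\overline m\}\le n_j\le L$ and $W_j\ge j/n_j$. Each of $a(s)$ and $b(s)$ changes by at most $1$ between neighbours. Some $s\in\mathcal S$ satisfies $s\le n_k\le e^\gamma s$, and hence $a(s)=b(s)=0$.*

*Proof.* Monotonicity and the bounds on $n_j$ follow from the definition. If $H$ is the total count of the users of rank greater than $j$, then
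$$W_j\ge\frac{jm_{(j)}}{jm_{(j)}+H}=\frac j{n_j}.$$
For neighbours, $m'_{(j)}\ge m_{(j+1)}$ when $j<L$, and only one count differs. Therefore
$$n'_j\le n_{j+1}+1\qquad(j\ge1),$$
and likewise with the datasets exchanged.

Thus $s\le n_{k+t}+t$ implies $s\le n'_{k+t+1}+t+1$, which proves the claim for $a$. If $b(s)=t<k-h$, then $n_{k-t}\ge h$, and so
$$n'_{k-t-1}\le n_{k-t}+1\le e^{1/h}n_{k-t}\le se^{\gamma+(t+1)/h}.$$
Since $b$ never exceeds $k-h$, this proves the claim for $b$. Finally, $n_k\in[s_{\min},L]$, so we may take the largest grid point not exceeding $n_k$. ∎

The next lemma adapts the stability argument for capped weights in [11]. It shows that the sensitivity of $G_s$ is small whenever $s$ is much too small.

**Lemma III.2.** *Let $P$ be a set of users who have the same data in $\mathcal D$ and $\mathcal D'$ and are retained in both. Put $V=\sum_{\ell\notin P}v_\ell$ and $V'=\sum_{\ell\notin P}v'_\ell$. Then*
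$$\|G_s(\mathcal D)-G_s(\mathcal D')\|\le2r\max\{V,V'\}.\tag{5}$$
*For neighbours, it follows that*
$$\|G_s(\mathcal D)-G_s(\mathcal D')\|\le2r\min\Big\{1,\ \frac s{\min\{n_{k+1},n'_{k+1}\}}\Big\}.\tag{6}$$

*Proof.* On $P$, the nonzero differences $v_\ell-v'_\ell$ all have the sign of $\lambda-\lambda'$, and they sum to $V'-V$. The left side of (5) is therefore at most $r(|V-V'|+V+V')$, which proves (5).

For neighbours, rank the $L-1$ unchanged users, and let $P$ contain all but the first $k$ of them. Each dataset has exactly one retained user outside $P$. It remains to check that $v_\ell\le s/n_{k+1}$ when $s\le n_{k+1}$. In that case the retained weights are
$$v_\ell=\frac{s-k}{n_{k+1}-k}\cdot\frac{m_\ell}{m_{(k+1)}}\le\frac s{n_{k+1}}.\qquad∎$$

**Lemma III.3.** *For $s\in\mathcal S$, let $B(s)=\sum_\ell(w_\ell-v_\ell/s)_+$. Then $B(s)\ge k/s$, and*
$$\Big\|\mathbf c+\frac{G_s+\mathbf Z}s-f\Big\|\le2rB(s)+\frac{\|\mathbf Z\|-rk}s.\tag{7}$$
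*Moreover, with $a=a(s)$ and $b=b(s)$,*
$$B(s)\le\begin{cases}e^{\gamma+2(a+b)/h}\,W_k,&b<k-h,\\ QW_k,&b=k-h.\end{cases}\tag{8}$$

*Proof.* We have $\sum_\ell(w_\ell-v_\ell/s)=k/s$. Hence $B(s)\ge k/s$ and $\sum_\ell|w_\ell-v_\ell/s|=2B(s)-k/s$, which gives (7). We next show that
$$B(s)\le(1+2a/k)\max\{W_k,k/s\}.\tag{9}$$

If $\lambda N\le s$, then $v_\ell/s\le w_\ell$ for all $\ell$, so $B(s)=k/s$. Otherwise, every retained user has $v_\ell/s\ge\min\{1/s,w_\ell\}$. Put $j=k+a$. A user of rank greater than $j$ has $w_\ell\le m_{(j)}/N\le1/n_j$, and so contributes at most
$$(w_\ell-1/s)_+\le w_\ell(1-n_j/s)_+\le w_\ell\,a/s$$
to $B(s)$. Thus $B(s)\le W_{k+a}+a/s$, and (1) gives (9).

If $b<k-h$, Lemma III.1 and the inequality $k/(k-b)\le1+b/h$ give
$$\frac ks\le\frac{ke^{\gamma+b/h}}{n_{k-b}}\le\frac k{k-b}\,e^{\gamma+b/h}W_{k-b}\le e^{\gamma+2b/h}W_k .$$
If $b=k-h$, then $s<n_k$, so $a=0$. In this case (1) gives $k/s\le(L/s)W_k\le QW_k$. Substituting these bounds in (9) proves (8). ∎

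*Proof of Proposition III.1.* If $k\ge L$, the output is constant and its error is at most $r=rW_k$. Assume that $k<L$.

Let $C_{\mathcal D}=\sum_se^{-\Phi(s)}$. Lemma III.1 gives $C_{\mathcal D}\ge1$, so $s$ is drawn with probability at most $e^{-\Phi(s)}$. By (4),
$$\Pr[a+b>\gamma h]\le Je^{-\gamma^2\varepsilon h}\le\gamma/2.\tag{10}$$

*Privacy.* Let $\mathcal D,\mathcal D'$ be neighbours. The difference $\Phi_{\mathcal D}(s)-\Phi_{\mathcal D'}(s)$ is at most $2\gamma\varepsilon$ when $b_{\mathcal D}(s)\le g$, and is always at most $2\gamma\varepsilon+\varepsilon$. Using $g>h$, (10), and $e^\varepsilon-1\le2\varepsilon$, we get
$$\frac{C_{\mathcal D'}}{C_{\mathcal D}}=\mathbb E_{\mathcal D}\,e^{\Phi_{\mathcal D}(s)-\Phi_{\mathcal D'}(s)}\le e^{2\gamma\varepsilon}(1+\gamma\varepsilon)\le e^{3\gamma\varepsilon}.$$
Consider the log-ratio of the densities of $(s,G_s+\mathbf Z)$ under the two datasets. The normalizer and the first term of $\Phi$ contribute at most $5\gamma\varepsilon$. There are two cases for the remaining terms.

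- Both values of $b(s)$ are at most $g$. The second term of $\Phi$ then vanishes, and the Laplace density contributes at most $\varepsilon'$, by (6).
- One value of $b(s)$ exceeds $g$, so both are at least $g$. The test defining $b$ fails at $t=g-1$, and both datasets satisfy
$$n_{k+1}\ge n_{k-g+1}>se^{(g-1)/h}\ge s/\gamma .$$
The second term of $\Phi$ contributes at most $\varepsilon'$. The Laplace density contributes at most $\gamma\varepsilon'$, by (6).

In either case the total is at most $6\gamma\varepsilon+\varepsilon'=\varepsilon$. The output is a function of this pair, so part 1 follows.

*Error.* The variable $\|\mathbf Z\|$ has mean $2dr/\varepsilon'$ and variance $4dr^2/\varepsilon'^2$. Since $\varepsilon'k\ge\nu\ge2d$, Chebyshev's inequality yields
$$\mathbb E\|\mathbf Z\|\le rk,\qquad\Pr\big[\|\mathbf Z\|>(1+\gamma)rk\big]\le\frac2{\gamma^2\nu}.\tag{11}$$
If $a+b\le\gamma h$, then $b<k-h$ and $B(s)\le e^{3\gamma}W_k$. If also $\|\mathbf Z\|\le(1+\gamma)rk$, then (7) bounds the error by $(2+\gamma)rB(s)$. Together with (10), this proves part 2.

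By (7) and (11), the expected error is at most $2r\,\mathbb EB(s)$. Consider a grid point with $a+b>\gamma h$. If $b<k-h$, then (8) and $\gamma\varepsilon\ge2/h$ give
$$e^{-\Phi(s)}B(s)\le e^{\gamma-(\gamma\varepsilon-2/h)(a+b)}W_k\le e^{3\gamma-\gamma^2\varepsilon h}W_k .$$
If $b=k-h$, then $\Phi(s)\ge\gamma^2\varepsilon h+\nu$. The same final bound then follows from $B(s)\le QW_k\le e^\nu W_k$. Summing over at most $J$ points,
$$\mathbb EB(s)\le e^{3\gamma}(1+\gamma/2)W_k\le e^{4\gamma}W_k .\qquad∎$$

### C. On the Optimal Price

Our main result is that no mechanism asymptotically improves on the ratio attained by $M^\star$.

**Theorem III.1.** *Along any sequence of parameters $(d,L,\overline m,\varepsilon)$ with $\varepsilon\le1$ and $Q/d\to\infty$,*
$$\rho=(1+o(1))\max\Big\{2,\ \frac{\ln Q}d\Big\}.$$
*The same holds if $(\varepsilon,\delta)$-DP mechanisms with $\delta\le1/L$ are allowed.*

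The dimension may be fixed or growing, and $\overline m$ may be infinite. Our upper bound adds the worst-case bias to the expected noise for each $s$, and the law of $s$ depends only on the profile. The bound thus also holds under the bias-plus-noise accounting of [1], averaged over $s$.

The factor $2$ has a simple source. With public counts, a heavy user's data can be replaced by $\mathbf c$, at a cost of $r$ per unit of weight. With private counts, the mechanism cannot tell that this user is heavy. It must then follow the other users, whose data may be $2r$ away.

To make this precise, let $\mathcal D_0$ give every user the single sample $\mathbf u_0$. Obtain $\mathcal D_{j,H}$ by giving the first $j$ users $H$ copies of $\mathbf u_1$ instead. These users have total weight $\theta=jH/(jH+L-j)$, and $\|f(\mathcal D_{j,H})-\mathbf u_0\|=2r\theta$. For $H=\min\{\overline m,L\}\ge Q$, this profile satisfies
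$$\frac{W_K}\theta\le\min\Big\{1,\frac Kj\Big\}+\frac K{jQ},\qquad\frac K{L\theta}\le\frac KL+\frac K{jH}\le\frac Kj\cdot\frac{1+\varepsilon j}Q.\tag{12}$$

**Lemma III.4.** *Let $M$ be $(\varepsilon,\delta)$-DP with $\delta\le1/L$, and suppose that $E_M\le R\,E^{\mathrm{OPT}}$ on every profile. For every integer $1\le j\le L$,*
$$R\ge\frac{2\,(1-e^{\varepsilon j}/Q)}{\min\{1,K/j\}+(K/j)(2+\varepsilon j)e^{\varepsilon j}/Q}.$$

*Proof.* Take $H$ as above, and let $\phi(\mathbf y)=\min\{\|\mathbf y-\mathbf u_0\|,2r\theta\}$. Then $\|\mathbf y-f(\mathcal D_{j,H})\|\ge2r\theta-\phi(\mathbf y)$, while $\mathbb E\,\phi(M(\mathcal D_0))\le RrK/L$. Since $\delta/\varepsilon\le1/Q$, inequality (2) gives
$$RrW_K\ge2r\theta-e^{\varepsilon j}\big(RrK/L+2r\theta/Q\big).$$
Divide by $r\theta$ and apply (12). ∎

*Proof of Theorem III.1.* In Lemma III.4, first take $j=\lfloor1/\varepsilon\rfloor$. Then $K/j\le4d$, so
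$$R\ge\frac{2(1-e/Q)}{1+33d/Q}=2-o(1).$$
Next take $j=\lfloor(\ln Q-2\ln\ln Q)/\varepsilon\rfloor$, which lies in $[1,L]$ for large $Q$. Then $(2+\varepsilon j)e^{\varepsilon j}/Q\to0$, and
$$R\ge(1-o(1))\frac{2j}K=(1-o(1))\frac{\ln Q}d.$$

For the upper bound, take $\nu=\max\{2d,\ln Q\}\to\infty$ and $\gamma=\nu^{-1/3}$. Then $J\le1+\nu^{4/3}$, and (4) gives $\varepsilon k=\nu+O(\nu^{2/3}\ln^2\nu)$. Since $k\ge K$, Proposition III.1 and (1) yield
$$\rho\le2e^{4\gamma}\frac kK=\big(1+O(\nu^{-1/3}\ln^2\nu)\big)\frac\nu d.\qquad∎$$

The hypothesis on $Q/d$ cannot be dropped. If $\varepsilon L\le2d$, the constant output $\mathbf c$ shows that $\rho\le1$. If $\overline m=o(d)$, hiding the counts is asymptotically free, as we now show.

**Proposition III.2.** *If $\eta:=\sqrt{\overline m/d}\le1/4$, then $\rho\le(1+\eta)^2/(1-2\eta)+\eta$.*

*Proof.* We may assume that $L>K$. Let $\psi(T)$ be the convex function in braces in (3). Compute the following three quantities:

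- $\widehat N=\max\{L,N+\xi\}$, where $\xi\sim\mathrm{Lap}(\eta K/2)$;
- $T\in[0,\overline m]$, drawn with density proportional to $e^{-\psi(T)/(\eta K)}$;
- $\mathbf Y=\sum_\ell\min\{m_\ell,T\}\mathbf z_\ell$ plus i.i.d. $\mathrm{Lap}\big(2rT/((1-2\eta)\varepsilon)\big)$ noise.

Both $N$ and $\psi(T)$ have sensitivity at most $\overline m=\eta^2d$. The three privacy costs are therefore $\eta\varepsilon$, $\eta\varepsilon$ and $(1-2\eta)\varepsilon$. Output $\mathbf c+\mathbf Y/\widehat N$.

Let $T_0\in[0,\overline m]$ minimize $\psi$. Convexity and integration by parts give
$$\mathbb E\psi(T)-\psi(T_0)\le\mathbb E[(T-T_0)\psi'(T)]\le\eta K .$$
As $\psi(T_0)=NW_K\ge K$, it follows that $\mathbb E\|\mathbf Y/N-(f-\mathbf c)\|\le\frac{1+\eta}{1-2\eta}\,rW_K$. Also,
$$\mathbb E\Big|\frac N{\widehat N}-1\Big|\le\mathbb E\Big[\frac{|\xi|}N\Big(1+\frac{|\xi|}L\Big)\Big]\le\frac{\eta K}N\le\eta W_K .$$
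The error is at most $(N/\widehat N)\|\mathbf Y/N-(f-\mathbf c)\|+r|N/\widehat N-1|$. The claim follows because $\widehat N$ and $\mathbf Y$ are independent. ∎

## IV. Errors at a Fixed Confidence Level

The term $\ln Q$ in Theorem III.1 comes from rare, large errors. To discount these, let $\rho_\beta$ be the infimum of those $R$ for which some $\varepsilon$-DP mechanism satisfies
$$\Pr\big[\|M(\mathcal D)-f(\mathcal D)\|>R\,E^{\mathrm{OPT}}(\mathbf m)\big]\le\beta\quad\text{for every }\mathcal D.\tag{13}$$

**Theorem IV.1.** *Fix $\beta\in(0,1/4]$. Along any sequence of parameters with $\varepsilon\le1$ and $Q/d\to\infty$,*
$$\rho_\beta=(1+o(1))\max\Big\{2,\ \frac{\ln\ln Q}d\Big\}.$$

*Proof.* The upper bound is proved in the Appendix. For the lower bound, suppose that (13) holds.

Take $j=\lfloor1/\varepsilon\rfloor$ and $H=\min\{\overline m,L\}$. On $\mathcal D_{j,H}$, the output is within $RrW_K$ of the mean except with probability $\beta$. By (2), it is within $RrK/L$ of $\mathbf u_0$ except with probability $e\beta$. Since $(1+e)\beta<1$, some output has both properties, so $2\theta\le R(W_K+K/L)$. By (12), $R\ge2/(1+12d/Q)$.

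For the other term we use a packing over scales, as in [3]. Fix $\gamma\in(0,1)$ and let $j=\lceil RK/(2(1-\gamma))\rceil$, so that $\varepsilon j\le Rd/(1-\gamma)+1$. Since $\gamma$ is arbitrary, it suffices to show that $\varepsilon j\ge\ln\ln Q-O_\gamma(1)$. We may assume that $\varepsilon j\le\sqrt Q$.

Consider the datasets $\mathcal D_{j,H}$ with $H=\lceil4/\gamma\rceil^i\le\sqrt Q$, of which there are $\Omega_\gamma(\ln Q)$. Each has $jH\le L$, and hence $L\le N\le2L$. Successive values of $\theta$ therefore have ratio at least $2/\gamma$.

Since $W_K\le K\theta/j$, the error allowed by (13) is at most $2(1-\gamma)r\theta$. Thus, on each of these datasets,
$$\|M-\mathbf u_0\|\in[2\gamma r\theta,\ 4r\theta)$$
with probability at least $3/4$. These intervals are disjoint. By (2), each has probability at least $\frac34e^{-\varepsilon j}$ under $\mathcal D_0$. Hence $e^{\varepsilon j}=\Omega_\gamma(\ln Q)$. ∎

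## V. Conclusion

We determined, to leading order, how much the optimal clipping error of [1] must grow when contribution counts are private. The factor is $\max\{2,(\ln Q)/d\}$ in expectation and $\max\{2,(\ln\ln Q)/d\}$ at fixed confidence. Neither upper bound requires a bound on the counts.

The results are asymptotic, and our lower-order terms decay slowly, so we make no claim about small instances. The benchmark is the best clipping strategy for public counts. Against the best of all public-count mechanisms, the price can only be larger. It remains open to find the price when $Q$ is comparable to $d$, and to implement the mechanism of the Appendix efficiently.

## Appendix: The Upper Bound in Theorem IV.1

We use a Lipschitz extension of log-densities, an idea from [14]. In general, normalizing such an extension doubles the privacy loss. We avoid this by showing that the extension adds almost no mass.

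Let $\nu=\max\{2d,\ln\ln Q\}\to\infty$. Fix $\gamma<\min\{\beta,1/26\}$ with $1/\gamma$ an integer, and set
$$h=\Big\lceil\frac{\gamma\nu}{(1-13\gamma)\varepsilon}\Big\rceil,\qquad k=\frac h\gamma,\qquad t_0=\frac k\gamma .$$
If $k\ge L$, output $\mathbf c$, which has error at most $rW_k$. Otherwise, define $\mathcal S$, $G_s$, $a$ and $b$ with these values of $h$ and $k$. Keep $\varepsilon'=(1-6\gamma)\varepsilon$, and let $\varphi$ be the density of $\mathbf Z$. Since $\varepsilon'k\ge\nu$, (11) still holds.

Our *fallback* is $M^\star$ with budget $\varepsilon/2$ and parameters $\gamma,\nu$. Since $\ln J\le\nu+O_\gamma(1)$, it trims $k^\star=O_\gamma(h)$ users. Choose $A\ge1$, depending only on $\gamma$, such that $k^\star\le\gamma Ah$. Call a dataset *flat* if $m_{(h)}\le Am_{(k)}$. A dataset that is not flat satisfies
$$W_{k^\star}\le W_k+k^\star m_{(k)}/N\le W_k+\gamma hm_{(h)}/N\le(1+\gamma)W_k.\tag{14}$$

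Let $\mathsf F_s$ be the set of flat datasets with $s\le n_k\le e^\gamma s$, and discard the grid points for which it is empty. Put $\tau_{\mathcal D}(s)=\mathrm{dist}(\mathcal D,\mathsf F_s)$ and $\varepsilon_1=\varepsilon'+\gamma\varepsilon$. Define
$$q_{\mathcal D}(s,\mathbf y)=e^{-\gamma\varepsilon\tau_{\mathcal D}(s)}\,\varphi(\mathbf y-G_s(\mathcal D)),$$
$$p_{\mathcal D}(s,\mathbf y)=\sup_{\mathcal D'':\ \tau_{\mathcal D''}(s)\le\gamma h}e^{-\varepsilon_1\mathrm{dist}(\mathcal D,\mathcal D'')}\,q_{\mathcal D''}(s,\mathbf y).\tag{15}$$
As a supremum of continuous functions, $p_{\mathcal D}$ is measurable. Both $\ln q_{\mathcal D}$ (by (6)) and $\ln p_{\mathcal D}$ change by at most $\varepsilon_1$ between neighbours. Hence $p_{\mathcal D}\le q_{\mathcal D}$, with equality when $\tau_{\mathcal D}(s)\le\gamma h$.

The mechanism samples from the measure with density $p_{\mathcal D}$ and an extra atom $\bot$ of mass $\gamma$, normalized by its total mass $C_{\mathcal D}\ge\gamma$. On $\bot$ it runs the fallback. On $(s,\mathbf y)$ it outputs $\mathbf c+\mathbf y/s$.

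The first lemma says that, for almost all $s$, nearly $k$ of the changes needed to reach $\mathsf F_s$ have no effect on $G_s$.

**Lemma A.1.** *For each $\mathcal D$ there is a set $\mathcal N\subseteq\mathcal S$ of size $O_\gamma(1)$ with the following property. If $s\notin\mathcal N$, $\mathcal D'\in\mathsf F_s$ and $t=\mathrm{dist}(\mathcal D,\mathcal D')\le2t_0$, then*
$$\|G_s(\mathcal D)-G_s(\mathcal D')\|\le2r(t-k+5h).$$

*Proof.* Put $A_1=4A/\gamma^2$. Let $\mathcal N$ consist of the grid points within a factor $A_1$ of one of $k,n_h,n_{2h},\dots,n_{3t_0}$. This set has size $O_\gamma(1)$. For $s\notin\mathcal N$ we have $s>A_1k$, and so $t\le s/(2A)$.

Let $\sigma(m)=\sum_\ell\min\{1,m_\ell/m\}$, and define $\sigma'$ likewise for $\mathcal D'$. Then $|\sigma-\sigma'|\le t$. The function $\sigma'(m)$ is nonincreasing, and $m\sigma'(m)$ is nondecreasing. Call a user of $\mathcal D$ *heavy* if $\sigma(m_\ell)<s/A_1$, *light* if $\sigma(m_\ell)>A_1s$, and *middle* otherwise.

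Flatness of $\mathcal D'$ gives $\sigma'(m'_{(h)})\ge n'_k/A\ge s/A$. An unchanged heavy user has $\sigma'(m_\ell)<s/A$, and hence $m_\ell>m'_{(h)}$. There are thus fewer than $h$ unchanged heavy users, and fewer than $t+h\le3t_0$ heavy users in all.

The user of rank $3t_0$, if there is one, is therefore light. The middle users occupy consecutive ranks below $3t_0$, none of which is a multiple of $h$. So there are fewer than $h$ middle users. We conclude that *fewer than $2h$ unchanged users are not light*.

An unchanged light user has $\sigma'(m_\ell)>A_1s/2>n'_k$, and is therefore retained in $\mathcal D'$. From $m_\ell\sigma'(m_\ell)\le m'_{(k)}n'_k\le2sm'_{(k)}$, we get $m_\ell\le\gamma m'_{(k)}$. Since $s\le n'_k$, we may take $\lambda'\le1/m'_{(k)}$, so this user has $v'_\ell\le\gamma$. It also follows that more than $k-2h$ of the users trimmed in $\mathcal D'$ are changed. In particular, $t>k-2h$.

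Apply (5), with $P$ the set of all unchanged users retained in both datasets. Changed users contribute at most $t-k+2h$ to $V'$. Unchanged users trimmed in $\mathcal D$ contribute at most $2h+\gamma k=3h$. Hence $V'\le t-k+5h$.

An unchanged user contributing to $V$ is trimmed in $\mathcal D'$, so there are fewer than $2h$ of them. If the user of rank $k+1$ in $\mathcal D$ is light, then every $v_\ell\le s/n_{k+1}<1/A_1$, and
$$V\le(t+2h)/A_1\le h\le t-k+5h .$$
Otherwise, no user trimmed in $\mathcal D$ is light, so more than $k-2h$ of those users are changed. Then $V\le t-k+4h$. ∎

**Lemma A.2.** *Uniformly in $\mathcal D$,*
$$X_{\mathcal D}:=\sum_{s:\ \tau_{\mathcal D}(s)>\gamma h-1}\int p_{\mathcal D}(s,\mathbf y)\,d\mathbf y=o(1).$$

*Proof.* Since $p_{\mathcal D}\le q_{\mathcal D}$ and $\varepsilon h\to\infty$, the points of $\mathcal N$ contribute at most $O_\gamma(1)\,e^{-\gamma\varepsilon(\gamma h-1)}=o(1)$.

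Let $s\notin\mathcal N$, and consider a dataset $\mathcal D''$ in (15) at distance $t''$ from $\mathcal D$. If $t''>t_0$, then by (6) its term is at most
$$e^{-\gamma\varepsilon t''}\varphi(\mathbf y-G_s(\mathcal D))\le e^{-\varepsilon k}\varphi(\mathbf y-G_s(\mathcal D)).$$
If $t''\le t_0$, choose $\mathcal D'\in\mathsf F_s$ within distance $\gamma h$ of $\mathcal D''$. Lemma A.1 and (6) give $\|G_s(\mathcal D)-G_s(\mathcal D'')\|\le2r(t''-k+6h)$. Its term is then at most $e^{-\varepsilon'(k-6h)}\varphi(\mathbf y-G_s(\mathcal D))$.

The mass at $s$ is therefore at most $e^{-(1-12\gamma)\varepsilon k}\le e^{-(1+\gamma)\nu}$. There are at most $1+e^\nu/\gamma$ grid points, so their total mass is $o(1)$. ∎

*Privacy.* Let $\mathcal D,\mathcal D'$ be neighbours. If $\tau_{\mathcal D}(s)\le\gamma h-1$, then $p=q$ at $s$ for both datasets, so the mass at $s$ changes by a factor of at most $e^{\gamma\varepsilon}$. Every other mass changes by a factor of at most $e^\varepsilon$. Once $\nu$ is large enough that $X_{\mathcal D}\le\gamma^2/2$,
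$$C_{\mathcal D'}\le e^{\gamma\varepsilon}C_{\mathcal D}+2\varepsilon X_{\mathcal D}\le e^{2\gamma\varepsilon}C_{\mathcal D}.$$
The privacy loss is thus at most $2\gamma\varepsilon+\varepsilon/2$ when the fallback is run, and at most $2\gamma\varepsilon+\varepsilon_1$ otherwise. Both are at most $\varepsilon$.

*Error.* A point with $\tau_{\mathcal D}(s)>\gamma h-1$ is drawn with probability at most $X_{\mathcal D}/\gamma=o(1)$. Given any other $s$, the vector $\mathbf y$ has the law of $G_s(\mathcal D)+\mathbf Z$. The scores $a$ and $b$ vanish on $\mathsf F_s$, so Lemma III.1 bounds both by $\gamma h$. By (7), (8) and (11), the error is then at most $2e^{6\gamma}rW_k$, except with probability $o(1)$.

It remains to consider $\bot$. If $\mathcal D$ is flat, it belongs to some $\mathsf F_s$, so $C_{\mathcal D}\ge1$ and $\Pr[\bot]\le\gamma$. If $\mathcal D$ is not flat, Proposition III.1 and (14) bound the error of the fallback by $2e^{5\gamma}rW_k$, except with probability $\gamma/2+o(1)$.

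The error therefore exceeds $2e^{6\gamma}rW_k$ with probability at most $\gamma+o(1)$, which is eventually below $\beta$. By (1),
$$\rho_\beta\le2e^{6\gamma}\frac kK=\Big(\frac{e^{6\gamma}}{1-13\gamma}+o(1)\Big)\frac\nu d .$$
Letting $\gamma\to0$ completes the proof of Theorem IV.1. ∎
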